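# An O(log k) approximate min-cut max-flow theorem for integral and unsplittable flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The O(log k) min-cut max-flow theorem for undirected graphs is extended from fractional to integral flows. If integer capacities and integer demands, of any size, satisfy the cut condition, then all demands can be routed integrally with congestion O(log k). Here k may be taken to be the size of a vertex cover of the demand graph. The same bound holds with a single path per commodity, provided that no demand exceeds the smallest capacity. Earlier bounds were polylogarithmic in k, or logarithmic in the size of the graph. The new bound is optimal up to a constant factor. The proof is existential.

## 1 Introduction

**Integral multicommodity flow.** Let $G$ be an undirected graph with positive edge capacities $c(e)$. Commodity $i$ asks for $D_i$ units of flow between its terminals $s_i$ and $t_i$. The *load* of an edge is the total flow through it, and the *congestion* is the largest ratio of load to capacity. The *minimum cut ratio* $R$ is the least ratio of the capacity of a cut to the demand that it separates. The *cut condition* is $R\ge1$.

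Aumann and Rabani [3], and Linial, London, and Rabinovich [17], proved that $k$ commodities can be routed with congestion $O(\log k)/R$. Their flow is fractional. A flow is *integral* if each path carries an integer amount, and *unsplittable* if each commodity uses one path.

**Our results.** Suppose that $R>0$ and that some set of at most $k$ vertices, $k\ge2$, contains a terminal of every commodity. The number of commodities is unrestricted. We show that some unsplittable flow meets all demands with load

$$O(\log k)\cdot\big(c(e)/R+D_{\max}\big)\tag{1}$$

on every edge $e$, where $D_{\max}$ is the largest demand.

Dividing a commodity into parallel ones changes neither $k$ nor $R$. Dividing ever more finely, (1) becomes the bound of [3, 17], in the sharper form due to Günlük [13]. Dividing integer demands into units, (1) gives an integral flow of congestion $O(\log k)$ whenever integer capacities satisfy the cut condition. The proof uses the fractional theorem as one ingredient. It does not give a polynomial time algorithm for the paths.

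The main step rounds a fractional flow of $k$ commodities with integer demands, turning load $f(e)$ into $O(f(e)+\log k)$. A union bound is of no use here, since neither the number of edges nor the number of paths is bounded in terms of $k$.

We first replace the graph by a network in which terminal-free sets have large boundaries. Effective resistances in this network are small, so the Kadison–Singer theorem applies. We use it twice. The first application gives each commodity a sparse skeleton that it shares with few others. The second selects short pieces of the flow paths. For each commodity, the skeleton and the pieces satisfy the single-commodity cut condition, up to a constant factor. Integrality then follows from the ordinary max-flow min-cut theorem.

**Related work.** Approximate min-cut max-flow theorems originate with Leighton and Rao [16]. Semidefinite programming approximates $R$ within $O(\sqrt{\log n})$ on $n$ vertices [7], but it does not yield a flow.

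Chekuri, Shepherd, and Weibel [9] conjecture that the integral and fractional flow-cut gaps agree up to a constant factor, for every pair of a supply graph and a demand graph. Randomized rounding [20] bounds the integral gap by $O(\log n)$. For $k$ terminals in an unrestricted graph, they point out that simple randomized rounding does not suffice, and they record a polylogarithmic bound in $k$. We know of no better published bound. Our result proves their conjecture for complete supply graphs.

Section 3 builds on work of Chuzhoy. Contracting routers, and sharing traffic among disjoint subclusters, come from [10]. Joining subclusters by splitting off edges, and finding them by a random coloring, come from [11, 8]. The uncrossing is that of Svitkina and Tardos [22], and the choice of radii in Lemma 7 resembles [4]. Section 4 follows Harvey and Olver [14] and Anari and Oveis Gharan [2] in combining small resistances with the theorem of Marcus, Spielman, and Srivastava [19]. Bounding resistance by isoperimetry is classical; see [5].

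## 2 Min-Cut-Ratio Max-Unsplittable-Flow

Graphs may have parallel edges. For a vertex set $S$, let $\delta(S)$ be the number of edges leaving $S$, and $\operatorname{vol}(S)$ the sum of its degrees. All implicit constants are absolute.

Fix a large integer constant $r_0$, and put $r_{j+1}=\lfloor r_j^{1.01}\rfloor$. Since $\log r_j$ grows geometrically,

$$\sum_j 1/\log r_j=O(1),\qquad r_0r_1\cdots r_j=r_j^{O(1)}.\tag{2}$$

The following two lemmas are proved in Sections 3 and 4.

**Lemma 1** *Let $k\ge2$, and let $J\ge1$ be least with $r_J\ge k$. Let $\Gamma$ be a connected graph with a nonempty set of terminals, whose other vertices have degree at most 3. There is a connected graph $H$ with the same terminals, of the same degrees, whose edges have levels $0,\dots,J$, such that:*

1. *Demands between terminals that can be routed fractionally in $\Gamma$ with load at most 1 can be routed fractionally in $H$ with load $O(1/r_j)$ on level $j$.*
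2. *If at most $k$ commodities between terminals have an integral flow in $H$ with load at most $x_j$ on level $j$, then they have an integral flow in $\Gamma$ with load $O(\sum_j x_j)$.*
3. *Every terminal-free set $S$ in $H$ satisfies $\operatorname{vol}(S)\le k^{O(1)}\delta(S)^{3/2}$.*

**Lemma 2** *Let $K$ be a sufficiently large integer. Let $H$ be a connected graph with between 2 and $K$ terminals, every two joined by $K^{400}$ edge-disjoint paths. Suppose that $\operatorname{vol}(S)\le K\delta(S)^{3/2}$ for all terminal-free $S$. Let at most $K$ commodities between terminals, with integer demands, have a fractional flow with loads $f(e)\le(\ln K)/\sigma_e$, where $2\le\sigma_e\le K$. Then they have an integral flow with loads $O(\log K/\log\sigma_e)$.*

Together they give a rounding theorem for arbitrary graphs.

**Theorem 3** *Let $k\ge2$. If at most $k$ commodities with integer demands have a fractional flow with loads $f(e)$ in an undirected graph, then they have an integral flow with loads $O(f(e)+\log k)$.*

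*Proof.* Put $L=\log_2k$, $K=k^a$ for a large integer constant $a$, and $B=K^{401}$. Call a commodity *large* if $D_i\ge4kBL$, and *small* otherwise. We treat the two families separately.

For either family, build a graph $\Gamma$ as follows. Replace each edge $e$ by $\lceil f(e)/L\rceil$ parallel edges that share its flow equally. Give commodity $i$ two new terminals, joined to $s_i$ and to $t_i$ by $D_i$ parallel edges each.

Next replace each original vertex, with incident edges $e_1,\dots,e_d$, by the vertices $(u,v)$, $1\le u,v\le d$. Each row $(u,1),\dots,(u,d)$ is a path, $(u,v)$ is adjacent to $(v,u)$ for $u\neq v$, and $e_u$ is attached to $(u,u)$. Flow from $e_u$ to $e_v$ follows row $u$ and then row $v$.

Now non-terminals have degree at most 3, and all loads are at most $L$. It suffices to find an integral flow of load $O(L)$ in $\Gamma$. We work in each component separately.

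For the small family, apply Lemma 1, and put $\sigma_e=r_j$ on level $j$. By property 1, the fractional load of $e$ in $H$ is at most $(\ln K)/\sigma_e$. The terminals have total degree $k^{O(1)}$, so by property 3 the graph $H$ has $k^{O(1)}$ edges. Let each unit of demand choose a path independently, according to the flow. The resulting load $\xi_e$ satisfies $\mathbb E\,\sigma_e^{\xi_e}\le K$. By Markov's inequality and a union bound, some outcome has $\xi_e=O(\log k/\log\sigma_e)$ for all $e$.

For the large family, we first delete edges. As long as two terminals in one component of $\Gamma$ are separated by fewer than $B$ edges, delete a minimum cut between them. This happens fewer than $2k$ times, and destroys at most $2kBL$ units of flow. Scaling each commodity by a factor of at most 2 restores its demand.

Now apply Lemma 1, again with $\sigma_e=r_j$. By property 1, any two terminals of $H$ are joined by $\Omega(B)\ge K^{400}$ edge-disjoint paths. Hence Lemma 2 applies.

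In both cases we have an integral flow in $H$ with load $O(\log k/\log r_j)$ on level $j$. Property 2 and (2) finish the proof. ∎

The main theorem follows by moving all terminals into the vertex cover, as in [9].

**Theorem 4** *Consider an undirected instance with minimum cut ratio $R>0$, in which a set $T$ of at most $k$ vertices, $k\ge2$, contains a terminal of every commodity. Then some unsplittable flow meets all demands with loads $O(\log k)(c(e)/R+D_{\max})$.*

*Proof.* Say $t_i\in T$ for all $i$. A set $S$ disjoint from $T$ separates every commodity with $s_i\in S$. So there is a single-commodity flow, with loads at most $c(e)/R$, that sends $D_i$ from each $s_i$ into $T$. Dinitz, Garg, and Goemans [12] show that a flow with one common terminal can be made unsplittable while adding at most $D_{\max}$ to each load. Applied with $T$ contracted, this gives a path from each $s_i$ to some $s_i'\in T$.

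A cut that separates $s_i'$ from $t_i$ also separates $s_i$ from one of them. Hence the commodities $(s_i',t_i,D_i)$ satisfy the cut condition for the capacities $c'(e)=2c(e)/R+D_{\max}$. They involve at most $k^2$ distinct pairs. By [3, 17], they have a fractional flow with loads $O(\log k)c'(e)$.

Let class $j\ge0$ consist of the commodities with $2^{-j-1}<D_i/D_{\max}\le2^{-j}$, and let $F_j(e)$ be its load. Scale each commodity of the class to one unit, and merge those with the same pair of terminals. Theorem 3 gives one path for each commodity of the class, with $O(2^jF_j(e)/D_{\max}+\log k)$ paths through $e$. Their true load is $O(F_j(e)+2^{-j}D_{\max}\log k)$. Sum over $j$, and prepend the paths from $s_i$ to $s_i'$. ∎

**Corollary 5** *Assume the cut condition, and let $k$ be as in Theorem 4. If capacities and demands are integers, there is an integral flow with congestion $O(\log k)$. If $D_{\max}\le\min_e c(e)$, there is an unsplittable flow with congestion $O(\log k)$.*

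**Remark.** The bound is tight for every demand graph, by the usual expander example. A demand graph with vertex cover number $k$ has a matching of size at least $k/2$. Give these pairs unit demands. On their ends place a bounded degree expander, so that matched vertices are at distance $\Omega(\log k)$. Constant capacities satisfy the cut condition, while even a fractional flow has congestion $\Omega(\log k)$. So for a complete supply graph, with zero capacities and demands allowed, both gaps are $\Theta(\log k)$.

## 3 Reduction to an Isoperimetric Network

This section proves Lemma 1. A *cluster* is a nonempty set $X$ of non-terminals of $\Gamma$. Its *ports* are the $\delta(X)\ge1$ edges leaving it, each regarded as located at its end in $X$.

Fix a large integer constant $A$; the constant $r_0$ is chosen afterwards. Call $X$ a *router* if $\Gamma[X]$ can carry $1/\delta(X)$ units from every port to every port with load at most $A$. A router can carry, with load at most $Am$, any demands between ports that total at most $m$ at each port. To do so, spread both ends of each demand uniformly over all ports.

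A multiset $W$ of vertices is *$a$-linked* in $X$ if every partition $(S,X\setminus S)$ is crossed by at least $\min(|W\cap S|,|W\setminus S|)/a$ edges. In that case, for integers $a$ and $x$, any integer supplies in $[-x,x]$ on $W$ that sum to zero are met by an integral flow of load at most $ax$. The ports of a router are $A$-linked.

**Fact 6** *The sets of a cover can be shrunk to form a partition without increasing $\delta$ of any of them.*

*Proof.* We have $\delta(S\setminus S')+\delta(S'\setminus S)\le\delta(S)+\delta(S')$. So of any two intersecting sets, one can give up the intersection. ∎

**Lemma 7** *A cluster $X$ that is not a router has a partition with $\sum_i\delta(X_i)^{5/4}<\delta(X)^{5/4}$.*

*Proof.* Put $b=\delta(X)$. If $\Gamma[X]$ is disconnected, take its components. Otherwise, duality gives lengths $\ell(e)\ge0$ on $\Gamma[X]$, of total less than $b/A$, under which two independent uniformly random ports have mean distance 1. Write $B(x,\rho)$ for closed balls in this metric. We choose a small constant $\gamma$ first, and then $A$.

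Suppose that some $B(x,1/4)$ holds at least $\gamma b$ ports. The function $g(v)=\max(0,\operatorname{dist}(x,v)-1/4)$ has mean at least $1/4$ over the ports. Put $\varepsilon=4/A$. Integrating over $t>0$, some set $S=\{g>t\}$ holds $yb$ ports, with $0<y\le1-\gamma$, and is joined to $X\setminus S$ by at most $\varepsilon yb$ edges. For large $A$,

$$\frac{\delta(S)^{5/4}+\delta(X\setminus S)^{5/4}}{b^{5/4}}\le y(1-\gamma)^{1/4}(1+\varepsilon)^{5/4}+1-y(1-\varepsilon)<1.$$

Suppose that there is no such ball. Let $b\mu(v)$ be the number of ports at $v$ plus the total length of the edges at $v$. Then $\mu(X)\le2$, and balls of radius $1/4$ have measure at most $\gamma+2/A\le2\gamma$. Also $\mu(B(x,0))>0$, since an edge of positive length leaves that ball.

Put $\rho_j=4^{-j}$ and $\mu_j=2\gamma\,2^{-14(j-1)}$. Let $j(x)$ be the least $j\ge1$ with $\mu(B(x,\rho_{j+1}))>\mu_{j+1}$. For $j=j(x)$ we then have $\mu(B(x,\rho_j))\le\mu_j$.

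Among the points with $j(x)=j$, take a maximal set of centers whose balls of radius $\rho_{j+1}$ are disjoint. There are at most $2/\mu_{j+1}$ centers, and their balls of radius $\rho_j/2$ cover all these points. By averaging, each center has a ball of radius in $[\rho_j/2,\rho_j]$ with $\delta\le2b\mu_j/\rho_j$. These balls cover $X$, and their sum of $\delta^{5/4}$ is at most

$$\sum_{j\ge1}\frac{2}{\mu_{j+1}}\big(2\cdot4^jb\mu_j\big)^{5/4}=O(\gamma^{1/4})\,b^{5/4}<b^{5/4}.$$

Apply Fact 6. ∎

Call a cluster $Y$ *irreducible* if no partition of it has $\sum_i\delta(Y_i)^{3/2}<\delta(Y)^{3/2}$. By Lemma 7, an irreducible cluster is a router.

A *core of width $h$* in $Y$ is a set $X\subseteq Y$ with a multiset of vertices, its *sockets*, that is $A$-linked in $X$. We also require $h$ edge-disjoint paths in $\Gamma[Y]$ from distinct ports of $Y$ to distinct sockets.

**Lemma 8** *Let $Y$ be irreducible, let $r\ge r_0$ be an integer, and let $b=\delta(Y)\ge r^{20}$. Then $Y$ contains at most $r^7$ disjoint routers $X_i$ with $rb\le\sum_i\delta(X_i)\le3rb$. Each is a core of width $\lceil b/r^6\rceil$, with its ports as sockets.*

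*Proof.* Put $h=b/r^6$. For $X\subseteq Y$, let $\kappa(X)$ be the least value of $\sum\delta(S)^{5/4}$ over covers of $X$ by sets $S\subseteq Y$ with $\delta(S)\le h$. This function is subadditive, and is at most $3^{5/4}$ on a single vertex. Call $X$ *rich* if $\kappa(X)>\delta(X)^{5/4}$ and $\delta(X)\le2rb$.

Let $X$ be a minimal rich set. It is a router, since otherwise Lemma 7 would give a rich part. Richness forces $\delta(X)>h$, and so $\kappa(X)>h^{5/4}$. Therefore every $W$ with $X\subseteq W\subseteq Y$ has $\delta(W)>h$. By Menger's theorem, $X$ is a core of the stated width. If $\delta(X)<rb$, then deleting one vertex and using minimality gives

$$\kappa(X)\le(\delta(X)+3)^{5/4}+3^{5/4}\le(3\delta(X))^{5/4}.$$

Remove minimal rich sets from $Y$ one at a time, until the sum of their values of $\delta$ reaches $rb$. If it does, we are done. Otherwise the remainder has $\delta\le2rb$ and is not rich. Then $\kappa(Y)\le(2rb)^{5/4}+(3rb)^{5/4}\le(5rb)^{5/4}$. By Fact 6, $Y$ has a partition with $\sum\delta^{3/2}\le h^{1/4}(5rb)^{5/4}<b^{3/2}$, a contradiction. ∎

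At the last level we need a separate core for each commodity.

**Lemma 9** *Let $Y$ be a router, $r\ge\max(k,r_0)$, and $b=\delta(Y)\ge r^{20}$. Then $Y$ contains $k$ disjoint cores of width $w=\lceil b/r^{10}\rceil$, with $w$ sockets each.*

*Proof.* Put $h=b/r^6$, and call a set *narrow* if $\delta\le h$. Partition $Y$ into narrow sets so as to minimize $\sum\delta$. The minimum is $\Sigma=b+2m$, where $m$ counts the edges between parts. Since the ports of $Y$ are $A$-linked, $2m\ge b/A$. Thus $\Sigma\le4Am$.

Color the parts independently and uniformly with $k$ colors. The number of edges that join two parts of a given color has mean $m/k^2$ and variance at most $2mh$. It falls below $m/(2k^2)$ with probability at most $8hk^4/m<1/k$. Fix a coloring in which this happens for no color. We find a core in each color class $Z$.

Put $\beta=r^{-3}$ and $\varphi(x)=x+\beta\max(0,x-h/4)$. Among the partitions of $Y$ whose non-narrow parts lie in $Z$, take one that minimizes $\sum\varphi(\delta)$. Merging the original parts of $Z$ lowers $\Sigma$ by at least $m/k^2\ge\beta\Sigma$. So the new minimum is at most $(1+\beta)(1-\beta)\Sigma<\Sigma$, and some part $X\subseteq Z$ has $\delta(X)>h$.

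For $S\subseteq X$, let $e(S)$ count the edges between $S$ and $X\setminus S$. Call $S$ *light* if it holds fewer than $h/4$ ports of $X$. Note that $w<\beta h/16$. Minimality has two consequences.

(a) If $e(S)\le w$, then $S$ or $X\setminus S$ is light. Otherwise splitting $X$ changes $\sum\varphi(\delta)$ by $2(1+\beta)e(S)-\beta h/4<0$.

(b) If $W\subseteq Y$ and $\delta(W)\le w$, then $W\cap X$ is light. Otherwise $X\setminus W$ is light by (a), so $\varphi(\delta(W))+\varphi(\delta(X\setminus W))<h$. Replacing $X$ by these two narrow sets and applying Fact 6 lowers the minimum.

Take a largest multiset $U$ in $X$, of size at most $w$, such that $|U\cap S|\le e(S)$ for all light $S$. Suppose that $|U|<w$. Then every vertex lies in a *tight* set, that is, a light set for which equality holds. If $S$ and $S'$ are tight, submodularity gives $e(S\cup S')\le|U\cap(S\cup S')|<w$. The complement of $S\cup S'$ holds more than $h/2$ ports, so by (a) the union is light, and hence tight. It follows that $X$ is light, which is false. Thus $|U|=w$.

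By (a), $U$ is 1-linked in $X$. By (b), $|U\cap W|\le\delta(W)$ for all $W\subseteq Y$. Menger's theorem supplies the paths. ∎

**Lemma 10** *Let a router $Y$ contain disjoint cores $X_1,\dots,X_t$ of width $h\ge Nt^2$, where $N\ge1$ is an integer. There is a forest of bounded degree, consisting of $N$ trees called* wires, *whose vertices are the ports of $Y$ and the sockets. The ports, and the sockets of each core, are divided as evenly as possible among the wires. The edges of the forest can be drawn as walks in $\Gamma[Y]$ with load $O(1)$.*

*Proof.* List the sockets of $X_i$ along a walk that traverses twice a tree spanning them in $\Gamma[X_i]$. Cut the list into $N$ nearly equal intervals. Make each interval a path, and call its first element a *leader*. Do the same with the ports of $Y$. It remains to join the leaders.

For $t\ge2$, take $4A+4$ copies of each edge of $\Gamma[Y]$. For each $i$ add a vertex $u_i$, joined by two edges to each of the $h$ sockets at which the paths of $X_i$ end. All degrees are even. Since the ports of $Y$ are $A$-linked, any two of the $u_i$ are joined by $2h$ edge-disjoint paths.

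In an Eulerian graph, a vertex can be split off completely while preserving the edge-connectivity of every pair of other vertices [18]. Splitting off all of $Y$ leaves a $2h$-edge-connected graph on the $u_i$, with degrees $2h$, whose edges are edge-disjoint trails. Delete every parallel class with fewer than $h/t^2$ edges. The graph remains $h$-edge-connected. So the constant vector $2/h$ dominates a point of its spanning tree polytope, and that point has degrees at most 4. Such a point can be rounded to a spanning tree that exceeds the degree bound by at most one [21].

For each edge of this tree, take $N$ of its parallel trails. Inside the two cores, extend them to the leaders by integral flows of load at most $2A$. This matches the leaders of the two cores. In the same way, match the leaders of $Y$ with those of $X_1$, using $N$ of the paths of $X_1$. The matchings are arranged along a tree of bounded degree. So they form $N$ wires, and the total load is $O(1)$. ∎

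Call a vertex set *$g$-thick* if each of its subsets $S$ satisfies $\sum_{v\in S}\deg(v)^{3/2}\le g\,\delta(S)^{3/2}$.

**Fact 11** *Let the non-terminals of a graph form a $g$-thick set. Replace each non-terminal $v$ by a $g'$-thick graph $Z_v$ whose ports are $a$-linked. Then the non-terminals form a $(g+1)g'(1+a)^{3/2}$-thick set.*

*Proof.* Given $S$, let $e_v$ count the edges of $Z_v$ that it cuts. Let $S'$ consist of the $v$ for which $S$ holds more than half of the ports of $Z_v$. At most $ae_v$ ports lie on the minority side, so $\delta(S')\le(1+a)\delta(S)$. Hence the graphs $Z_v$ with $v\in S'$ contribute at most $gg'(1+a)^{3/2}\delta(S)^{3/2}$. For $v\notin S'$ we have $\delta(S\cap Z_v)\le(1+a)e_v$. These contribute at most $g'(1+a)^{3/2}\delta(S)^{3/2}$ in total. ∎

*Proof of Lemma 1.* We modify $\Gamma$ in stages $j=0,\dots,J$. At the start of a stage, the graph contains a copy of $\Gamma[X]$ for each of several disjoint *active* clusters $X$. The copy is attached to the rest by one edge at each port. Initially the set of all non-terminals is active, and the edges at terminals have level 0.

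If $j<J$, divide each active cluster into *parts* so as to minimize $\sum\delta^{3/2}$, and give level $j$ to the edges between parts. The parts are irreducible. Since merging parts does not lower the sum, an active cluster with its parts contracted is 1-thick. If $j=J$, the parts are the active clusters themselves.

Replace each part $Y$ by a gadget. Put $r=r_j$, $b=\delta(Y)$ and $N=\lfloor b/r^{20}\rfloor$. The gadget has a vertex for each port of $Y$, which takes over the outside edge at that port.

- If $N=0$, the gadget is a single wire. It is a path through the ports, drawn along a doubled spanning tree of $\Gamma[Y]$.
- If $N\ge1$ and $j<J$, it consists of the wires for the cores of Lemma 8 and a copy of each $\Gamma[X_i]$. An edge joins each socket, as a vertex of a wire, to its location in the copy. The $X_i$ are active in the next stage.
- If $N\ge1$ and $j=J$, it consists of the wires for the cores of Lemma 9 and a new vertex, the *hub*, joined by one edge to each wire.

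The edges of the gadget outside the copies get level $j$. The final graph is $H$.

*Property 1.* Put $m_j=(r_0/r_j)^{22}$. We maintain load at most $m_j$ on all edges that meet an active cluster at the start of stage $j$. The flow then induces demands of at most $m_j$ at each port of $Y$. A wire holds at most $4r^{20}$ ports of $Y$. We route through the single wire or the hub, if there is one.

Otherwise, divide each demand among the cores in proportion to $\delta(X_i)$. Spread each of its two ends evenly over the sockets of $X_i$ on that end's wire. A socket receives at most

$$\frac{2bm_j}{N}\cdot\frac{\delta(X_i)}{rb}\cdot\frac{2N}{\delta(X_i)}=\frac{4m_j}{r}.$$

The router $X_i$ completes the flow with load at most $4Am_j/r\le m_{j+1}$. In every case, level $j$ carries at most $4r_j^{20}m_j=O(r_j^{-2})$.

*Property 2.* Every vertex other than a hub stands for a vertex of $\Gamma$, and every edge between such vertices stands for a walk, possibly empty. The walks of one level have load $O(1)$. So only the hubs need attention.

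Take the flow of commodity $i$ on a hub edge, and send it along that edge's wire to a socket of $X_i$ instead. This adds at most $x_J$ to the load of the wire, over all commodities. The supplies in $X_i$ belong to one commodity and sum to zero. An integral flow in $\Gamma[X_i]$ of load at most $Ax_J$ meets them.

*Property 3.* Consider a gadget with its cores contracted. Its ports are $4r^{20}$-linked, by the routing above. Each wire has volume $r^{O(1)}$ and has an outside edge. So a subset $S$ without a core or hub meets at most $\delta(S)$ wires. A subset with a core or hub has $\delta(S)\ge N$, while the whole gadget has volume $r^{O(1)}N$. Thus the gadget is $r^{O(1)}$-thick.

Start from $\Gamma$ with the parts of stage 0 contracted. We obtain $H$ by alternately replacing parts by gadgets, and cores by their graphs of parts. The latter are 1-thick and have $A$-linked ports. By Fact 11 and (2), the non-terminals of $H$ form a $k^{O(1)}$-thick set. ∎

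## 4 Rounding in an Isoperimetric Network

This section proves Lemma 2, and $H,K,\sigma_e$ are as in its statement. We use the following selection lemma, which is proved in the appendix.

**Lemma 12** *There is a constant $c_0>0$ with the following property. Let finitely many items be divided into $n$ rounds. Item $p$ has a weight $x_p\in[0,1]$, a set $E_p$ of at most $\Lambda$ edges, and a linear form $u_p$. Round $j$ has a positive semidefinite quadratic form $Q_j$, on a finite-dimensional space, with $u_p^2\le\eta Q_j$ for all its items. Suppose that $\sigma_e\sum_{p:e\in E_p}x_p\le\ell$ for all $e$, where $\ell\ge1$ and $\eta\le c_0/(\ell n^3)$. Then items can be selected so that:*

1. *In each round $j$, $\sum_px_pu_p^2\le2\sum_{p\text{ selected}}u_p^2+Q_j$.*
2. *Each edge $e$ lies in selected items of at most $1+(\ell+\ln(100\Lambda))/\ln\sigma_e$ rounds.*
3. *Each edge lies in at most $\Lambda/\eta$ selected items of any one round.*

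For a real function $y$ on the vertices, let $\mathcal E(y)=\sum_{uv\in E(H)}(y(u)-y(v))^2$. Write $\nu(y)$ for the mean of $y$ under a probability measure $\nu$.

**Lemma 13** *Let $U$ and $U'$ have volume at least $M$, where $K\le M\le K^{400}$. There are probability measures $\nu$ on $U$ and $\nu'$ on $U'$ with $(\nu(y)-\nu'(y))^2\le K^4M^{-1/3}\mathcal E(y)$ for all $y$.*

*Proof.* By the minimax theorem, it suffices to prove the same bound for $g^2$ whenever $g=\min_{U'}y-\max_Uy>0$. Between these two values there is an open interval $I$, of length at least $g/(K+1)$, in which no terminal takes its value.

For $t\in I$, let $d(t)=\delta(\{y>t\})$. Either this cut separates terminals, or one side is terminal-free and has volume at least $M$. In both cases $d(t)\ge\lambda:=(M/K)^{2/3}$.

Let $I_j=\{t\in I:2^j\lambda\le d(t)<2^{j+1}\lambda\}$. The vertices between the first and the last cut of $I_j$ form a terminal-free set with $\delta\le2^{j+2}\lambda$. Every edge in a cut of $I_j$ meets this set or lies in the first cut. So there are at most $10K(2^j\lambda)^{3/2}$ such edges. By Cauchy–Schwarz,

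$$2^j\lambda|I_j|\le\int_{I_j}d(t)\,dt\le\big(10K(2^j\lambda)^{3/2}\mathcal E(y)\big)^{1/2}.$$

Summing the bounds on $|I_j|$ over $j\ge0$ gives $g^2=O(K^3\lambda^{-1/2})\mathcal E(y)$. This suffices for large $K$. ∎

Fix a closed walk, the *tour*, that traverses every edge of $H$ twice. A vertex $v$ occupies $\deg(v)$ positions on it. So any $M$ positions give a vertex set of volume at least $M$. The tour has at least $K^{400}$ steps. Put $T=K^{38}$.

**Lemma 14** *There are edge sets $H_i$ and vertex sets $V_i$, for $1\le i\le K$, such that:*

1. *Each edge $e$ lies in $O(\log K/\log\sigma_e)$ of the $H_i$.*
2. *$V_i$ contains all terminals, and a vertex from any $T$ consecutive positions of the tour.*
3. *For every vertex set $S$, some function $y$ agrees with the indicator $1_S$ on $V_i$ and has $\mathcal E(y)\le K^{84}\delta_{H_i}(S)$.*

*Proof.* Put $M=K^{36}$. Cut the tour into segments of between $M$ and $2M$ steps, their number a multiple of $K$, and color them cyclically with $K$ colors. Let $F_i$ be the set of edges of the segments of color $i$. Let $V_i$ consist of their vertices and the terminals. Property 2 holds.

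Give the edges of $H$ conductance 1. From each position whose vertex is outside $V_i$, add a *link* of conductance $1/T$ to the next vertex of $V_i$ on the tour. The link stands for that stretch of the tour. For $y$ on $V_i$, let $\tilde y$ be its harmonic extension in this network. Its energy $\mathcal E_i(y)$ is at least $\mathcal E(\tilde y)$.

An *excursion* $p$ is a directed walk of positive length in the network, with its ends $a,b$ in $V_i$ and its interior outside $V_i$. Its weight $w_p$ is the product of the conductances of its steps, divided by the product of the total conductances at its interior positions. Put $u_p(y)=y(a)-y(b)$. We use two standard identities for reversible walks.

- Eliminating the vertices outside $V_i$ preserves energy: $\sum_pw_pu_p(y)^2=2\mathcal E_i(y)$.
- The traversals of a directed edge have total weight equal to its conductance. Given a traversal, the two remaining portions of the excursion are independent random walks from its ends, stopped at $V_i$.

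These walks stop with probability at least $1/(T+1)$ at each step. So, given a traversal, the length $|p|$ satisfies $\mathbb E[\,|p|\,1_{|p|>T^2}]\le1/2$. By Cauchy–Schwarz, $u_p(y)^2$ is at most $|p|$ times the sum of the squared increments of $\tilde y$ along $p$. Hence the excursions longer than $T^2$ contribute at most $\mathcal E_i(y)$, and

$$\sum_{|p|\le T^2}w_pu_p(y)^2\ge\mathcal E_i(y).\tag{3}$$

The items of round $i$ are these short excursions, with $x_p=w_p/K^3$. Let $E_p$ be the set of edges of $H$ that $p$ uses, directly or through links. Only its first and last steps can be links, so we may take $\Lambda=2T^2$. An edge lies on at most $2T$ links, so its weight in one round is at most $6/K^3$. We may therefore take $\ell=1$. Put

$$Q_i(y)=\frac{\mathcal E_i(y)}{2K^3}+M^2\sum_{uv\in F_i}(y(u)-y(v))^2.$$

Each end of $p$ lies in a segment of color $i$ or is a terminal. Apply Lemma 13 to $\tilde y$ and these two segments or terminals. The squared oscillation of $y$ on such a segment is at most $2Q_i(y)/M$. Hence $u_p^2\le3(2K^{-5}+4/M)Q_i\le K^{-4}Q_i$.

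Lemma 12 now applies with $n=K$ and $\eta=K^{-4}$. Let $H_i$ consist of $F_i$ and the sets $E_p$ selected in round $i$. Property 1 follows.

Let $y=1_S$ on $V_i$. A selected excursion with $u_p(y)\ne0$ uses an edge of $H_i$ that leaves $S$. By (3) and Lemma 12,

$$\frac{\mathcal E_i(y)}{2K^3}\le\Big(\frac{2\Lambda}{\eta}+M^2\Big)\delta_{H_i}(S).$$

So $\tilde y$ has property 3. ∎

By property 3, $V_i$ lies in a single component of $H_i$.

*Proof of Lemma 2.* Put $q=K^2$ and $M=K^{312}$, and let $f_i(e)$ be the load of commodity $i$. There is an acyclic integral flow of value $qD_i$ with loads at most $\lceil qf_i(e)\rceil\le K^3$.

This flow is a sum of $K^3$ flows with values in $\{0,1\}$. Indeed, given an integral flow $g$ with loads at most $m$, subtract an integral flow between $\lfloor g/m\rfloor$ and $\lceil g/m\rceil$, and continue with $m-1$. Thus commodity $i$ has $qD_i$ paths, divided into $K^3$ rounds of edge-disjoint paths. There are at most $K^4$ rounds in all.

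*Blocks and groups.* Cut the tour into *blocks* of between $T$ and $2T$ steps. Assign each edge to one block that traverses it. For commodity $i$, mark in each block a position whose vertex is in $V_i$. Order the blocks by the first visit to their marked vertices, along a doubled spanning tree of the component of $H_i$ containing $V_i$. Cut this order into *groups* of between $M$ and $2M$ blocks.

The marked vertices of a group have volume at least $M$. They are connected by a walk in $H_i$, and each edge lies in at most two of these walks.

*Pieces.* A *slot* is an occurrence of an edge on one of the paths. Two slots *conflict* if they have the same block, or the same commodity and the same group. A slot has at most $\Delta=4K^4TM$ conflicts. Divide each path into windows of $2\Delta$ slots and a shorter remainder. Haxell's theorem [15] states that disjoint classes of $2\Delta$ vertices, in a graph of maximum degree at most $\Delta$, have an independent transversal. So we can choose one slot from every window without conflicts.

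Cut each path at the first vertex of each chosen slot. The resulting *pieces* have at most $4\Delta$ edges. For a cut point $a$, let $U_a$ be the set of marked vertices of its group. Let $C_a$ be the union of its block and the walk of its group. Then $C_a$ is connected and contains both $a$ and $U_a$. For an end $a$ of a whole path, put $U_a=\{a\}$, and let $C_a$ have no edges.

*Selection.* The pieces are the items, with $x_p=1/q$. For a piece with ends $a,b$, let $u_p=\nu-\nu'$ be given by Lemma 13 for $U_a$ and $U_b$. Use $Q=K^{-87}\mathcal E$ in every round, so that $u_p^2\le K^{-13}Q$. The total weight on $e$ is at most $f(e)+1/K$. Lemma 12 applies with $\eta=K^{-13}$ and $\ell=1+\ln K$.

Define a capacity $c_i(e)$ as the sum of three terms:

- 1 if $e\in H_i$, and 0 otherwise;
- the number of cut points of commodity $i$ whose block traverses $e$;
- the number of selected pieces of commodity $i$ through $e$.

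Cut points have distinct blocks, and the pieces of one round are edge-disjoint. Therefore $\sum_ic_i(e)=O(\log K/\log\sigma_e)$.

*The cut condition.* Let $S$ separate the terminals of commodity $i$, and let $z$ be its capacity under $c_i$. Take $y$ from Lemma 14. Call a piece of commodity $i$ *spoiled* if $S$ cuts an edge of $C_a$ for one of its ends $a$. At most $2z$ cut points are affected, so at most $4z$ pieces are spoiled.

Every piece has $u_p(y)^2\le1$. An unspoiled piece has $u_p(y)^2=1$ if $S$ separates its ends, and $u_p(y)=0$ otherwise. Each of the $qD_i$ paths has a piece whose ends are separated. Summing property 1 of Lemma 12 over the rounds of commodity $i$ gives

$$D_i-4z\le\sum_px_pu_p(y)^2\le2(z+4z)+K^{-84}\mathcal E(y)\le11z.$$

So $D_i\le15z$ for every such cut. By the integral max-flow min-cut theorem, commodity $i$ can be routed integrally with loads at most $15c_i(e)$. ∎

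## Appendix: Selection of Positive Semidefinite Matrices

We use the extension of the theorem of [19] to matrices of arbitrary rank, due to M. B. Cohen and to Brändén [6]; see also [23].

**Theorem 15** ([6]) *Let $A_p$ be finitely many positive semidefinite matrices with $\sum_pA_p\preceq I$ and $\operatorname{tr}A_p\le\tau$. They can be divided into two classes, each with sum at most $(1/\sqrt2+\sqrt\tau)^2I$.*

The next statement is in the spirit of [1], and is derived by the usual digit-by-digit rounding.

**Corollary 16** *Let $A_p\succeq0$ have trace at most a sufficiently small $\tau$, and let $x_p\in[0,1]$. Put $F=I+\sum_px_pA_p$. For some set $P$ of indices,*

$$(1-\varepsilon)F\preceq I+\sum_{p\in P}A_p\preceq(1+\varepsilon)F,\qquad\varepsilon=O(\tau^{1/3}).$$

*Proof.* First consider matrices of trace at most $\gamma^3\le1$ with sum $S\preceq I$. Conjugate them by $(S+\gamma I)^{-1/2}$, and apply Theorem 15. Each class has sum at most $(1/2+3\gamma)(S+\gamma I)$. So the difference of the two sums has norm at most $13\gamma$.

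With negligible error, the $x_p$ are multiples of $2^{-d}$ for some $d$. For $j=d,\dots,1$, consider those $x_p$ that are odd multiples of $2^{-j}$. With the current $F$, the matrices $2^{-j}F^{-1/2}A_pF^{-1/2}$ have sum at most $I$ and traces at most $2^{-j}\tau$. Divide them as above. Add $2^{-j}$ to the weights in one class, and subtract it in the other. The new $F$ lies within factors $1\pm13(2^{-j}\tau)^{1/3}$ of the old one. These errors sum to $O(\tau^{1/3})$. ∎

*Proof of Lemma 12.* Factor out the kernel of $Q_j$, and choose coordinates in which $Q_j$ is the identity. Then $u_p$ is a vector with $|u_p|^2\le\eta$. For $p$ in round $j$, put

$$F_j=I+\sum_{p'\text{ in round }j}x_{p'}u_{p'}u_{p'}^{\mathsf T},\qquad A_p=F_j^{-1/2}u_pu_p^{\mathsf T}F_j^{-1/2}.$$

Regard the $A_p$ as acting on the direct sum of the spaces of all rounds. Then $\sum_px_pA_p\preceq I$. The matrix $M_e=\sum_{p:e\in E_p}x_pA_p$ satisfies $\sigma_e\operatorname{tr}M_e\le\eta\ell$.

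We process the rounds in order, with a matrix form of the exponential estimator from Chernoff's bound. Let $f_j(e)$ be the weight of round $j$ on $e$, and let $m_j(e)$ be the number of earlier rounds that have used $e$. Put $\Theta=100\Lambda\exp(\ell)$, and

$$w_j(e)=\sigma_e^{m_j(e)}\exp\Big(\sigma_e\sum_{i\ge j}f_i(e)\Big),\qquad\Phi_j=\frac1\Theta\sum_ew_j(e)M_e.$$

Initially $\Phi_1\preceq I/100$. We shall ensure that $\Phi_{j+1}\preceq\Phi_j+I/(5n)$, so that $\Phi_j\preceq I/4$ throughout.

Call an item of round $j$ *safe* if $\sum_{e\in E_p}w_j(e)\le\Theta$. The sum of $x_pA_p$ over the unsafe items is at most $\Phi_j$. Hence

$$I+\sum_{p\text{ safe}}x_pu_pu_p^{\mathsf T}\succeq\tfrac34F_j.\tag{4}$$

Put $w'(e)=w_j(e)\exp(-\sigma_ef_j(e))$. For a safe item, let

$$B_p=\frac1\Theta\sum_{e\in E_p}\sigma_ew'(e)M_e,$$

which has trace at most $\eta\ell$. Apply Corollary 16 to the safe items, with the block diagonal matrices

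$$u_pu_p^{\mathsf T}\ \oplus\ B_p\ \oplus\ (\eta/\Lambda)\operatorname{diag}(1_{E_p}).$$

Their traces are at most $3\eta\ell$. So $\varepsilon\le1/(10n)$ if $c_0$ is small. Select the resulting set $P$.

The first block and (4) give $I+\sum_Pu_pu_p^{\mathsf T}\succeq F_j/2$, which is property 1.

If $d$ selected items contain $e$, the third block gives $1+d\eta/\Lambda\le(1+\varepsilon)(1+\eta\ell)\le2$. This is property 3.

For the second block, put $\Phi'=\Theta^{-1}\sum_ew'(e)M_e$. With $d$ as above, $w_{j+1}(e)\le w'(e)(1+\sigma_ed)$. Therefore $\Phi_{j+1}\preceq\Phi'+\sum_PB_p$. The inequality $1+t\le\exp(t)$ gives $\Phi'+\sum_{\text{safe}}x_pB_p\preceq\Phi_j\preceq I$. Corollary 16 now yields $\Phi_{j+1}\preceq\Phi_j+2\varepsilon I$, as required.

Finally, only safe items are selected. So round $j$ can use $e$ only if $\sigma_e^{m_j(e)}\le\Theta$. This is property 2. ∎
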